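\documentclass[12pt]{article}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\rd}[1]{\langle #1\rangle}
\newcommand{\Ld}{L^{\dagger}_{\omega}}

\title{A Lipschitz pseudo-inverse of a line graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph that is not a line graph has no root, and a pseudo-inverse assigns it one. Kandanaarachchi, Kilby and Ong take the root of a nearest line graph, and bound the effect of adding one edge to an exact line graph. We ask whether a pseudo-inverse can be stable at every input. For nearest line graphs the answer is no: two edge flips can move a constant fraction of the edges of the root. We construct a randomised pseudo-inverse for which the answer is yes. It inverts every line graph exactly. Flipping any pair of vertices in any graph relocates $O(1)$ edges of the root for every random seed, and changes $O(1)$ edges of its line graph in expectation. No deterministic map satisfies the second bound. On graphs with $m$ vertices the pseudo-inverse can be maintained in expected time $O(\log m)$ per flip. This gives fully dynamic algorithms for recognising line graphs and for approximating a nearest line graph within a constant factor.
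\end{abstract}

\section{Introduction}

Some networks are observed only through their line graphs: the data record which pairs of edges meet, and the vertices have to be inferred. This happens in haplotype phasing \citep{labbe} and in the reconstruction of electrical networks \citep{ehounou}. A single wrong observation can leave the data without a root. Kandanaarachchi, Kilby and Ong \citep{kko} therefore defined a pseudo-inverse, which returns the root of a line graph at minimum edit distance from the data. To argue that it is well behaved, they bounded its spectral radius when the input is a line graph with one added edge.

Such bounds compare a noisy input with a clean one. In practice both inputs are noisy, for example the same data set before and after one entry is corrected. What is needed is a Lipschitz bound on the whole space of graphs: two inputs that differ in $k$ pairs should have outputs that differ in $O(k)$ places, however far the inputs are from being line graphs.

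It is not clear that any map can do this. A flip of the pair $uv$ is visible in the neighbourhood of every common neighbour of $u$ and $v$, yet only boundedly many of them may react. Moreover, moving one edge of the root away from a vertex of large degree changes many edges of the line graph. We show that a Lipschitz pseudo-inverse nevertheless exists, with no assumption on degrees or on the amount of noise. Our results are the following.

\begin{enumerate}
\item We construct a pseudo-inverse whose Lipschitz constant is absolute, both in the space of roots and in the space of line graphs (Theorem \ref{thm:main}).
\item We maintain it under arbitrary edge insertions and deletions in logarithmic expected time. The same structure reports without error whether the current graph is a line graph.
\item We prove that minimum-edit pseudo-inverses have the largest possible order of sensitivity, and we determine what deterministic maps can achieve (Theorem \ref{thm:lower} and Table \ref{tab:summary}).
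\item We extend the construction to linear hypergraphs with large degrees, and show that for $3$-uniform hypergraphs some restriction is necessary (Theorem \ref{thm:hyper}).
\end{enumerate}

The main text contains the construction and outlines of the arguments. The appendices contain the complete proofs.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Pseudo-inverse & Root edges relocated & Line graph edges changed\\
\midrule
Minimum-edit, any tie-breaking & $\Theta(m)$ & $\Theta(m^2)$\\
Best deterministic & $\Theta(1)$ & $\Theta(m)$\\
Best randomised & $\Theta(1)$ & $\Theta(1)$ in expectation\\
\bottomrule
\end{tabular}
\caption{The effect of one flip, in the worst case over input graphs with $m$ vertices.}
\label{tab:summary}
\end{table}

\section{Background and Preliminaries}

All input graphs are simple and have the same linearly ordered vertex set $V$, with $|V|=m\ge2$. We write $N_X(x)$ and $N_X[x]$ for the open and closed neighbourhoods of $x$ in $X$. A \emph{flip} adds or deletes one edge, and
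\[
d(X,Y)=|E(X)\sd E(Y)|
\]
is the number of flips separating $X$ from $Y$. To keep the two spaces apart, we call the vertices of a root \emph{points}.

\begin{definition}\textbf{(Roots and stars)}
A root of rank $r$ assigns to each $x\in V$ a set $G(x)$ of $r$ points, such that $|G(x)\cap G(y)|\le1$ for $x\ne y$. Its line graph $L(G)$ joins $x$ and $y$ when $G(x)$ meets $G(y)$. The star of a point $a$ of $G$ is the set $\{x:a\in G(x)\}$.
\end{definition}

The rank is $2$ unless stated otherwise. A root is then a simple graph without isolated points whose edges are named by $V$. We write $A(G)$ for its adjacency matrix and $\lVert G\rVert$ for its spectral radius.

\begin{definition}\textbf{(Relocation distance)}
For roots $G$ and $G'$ of the same rank, let $\rho(G,G')=|\{x\in V:G(x)\neq G'(x)\}|$.
\end{definition}

No renaming of points is allowed in $\rho$, so our upper bounds also hold up to isomorphism. We use two classical theorems.

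\begin{theorem}[Whitney \citep{whitney}; see the proof of Theorem 8.3 in \citep{harary}]\label{thm:whitney}
If $G$ and $G'$ are connected graphs with at least five vertices, every isomorphism from $L(G)$ to $L(G')$ is induced by an isomorphism from $G$ to $G'$.
\end{theorem}

\begin{theorem}[Beineke \citep{beineke}]\label{thm:beineke}
There are nine connected graphs, each with at most six vertices, such that a graph is a line graph if and only if it contains none of them as an induced subgraph.
\end{theorem}

Put $q=r^2-r+2$, and call a star \emph{large} if it has at least $q$ members. Note that $q>r$, and that $q=4$ for graphs. The next lemma is standard in the theory of linear hypergraphs \citep{naik}.

\begin{lemma}\label{lem:clique}
In a root $G$ of rank $r$, the stars of two distinct points share at most one member. A vertex outside a star is adjacent in $L(G)$ to at most $r$ of its members. Every clique of $L(G)$ with at least $q$ vertices lies in a star.
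\end{lemma}
\begin{proof}
The first statement restates $|G(x)\cap G(y)|\le 1$. The second follows because each vertex lies in the stars of $r$ points. For the third, fix $x$ in the clique. There are at least $r(r-1)+1$ other members, so some star containing $x$ contains $r$ of them. By the second statement no member of the clique is outside this star.
\end{proof}

Finding a nearest line graph is NP-hard \citep{barth}. There are integer programs for it and for its deletion version \citep{kko,labbe}, a heuristic \citep{ehounou}, and parameterised results \citep{barth,eiben}. The dynamic algorithms of Degiorgi and Simon \citep{degiorgi} and Morgan \citep{morgan} represent the current graph by its root, and so need it to remain a line graph.

The closest earlier notion to ours is the \emph{smooth projection} of Blocki, Blum, Datta and Sheffet \citep{blocki}, which is a Lipschitz retraction onto a class of graphs. They construct one for graphs of bounded degree; see \citep{adenali} for recent work on vertex perturbations. Random maps of this kind underlie the Lipschitz extension theorems of Lee and Naor \citep{leenaor}. Our bounds are also bounds on worst-case sensitivity in the sense of \citep{varma,kumabe}. Constant sensitivity is known for maximal independent sets \citep{chk}, whereas several approximation problems require polynomial sensitivity \citep{fleming}. Editing to a line graph of rank one is correlation clustering, for which the pivot algorithm \citep{acn} can be maintained dynamically \citep{behnezhad}.

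\section{Introducing a Lipschitz pseudo-inverse}

\begin{definition}\textbf{(Pseudo-inverse)}
A pseudo-inverse is a map $L^\dagger$ from graphs on $V$ to roots such that $L(L^\dagger(H))=H$ for every line graph $H$. It is a minimum-edit pseudo-inverse if $L(L^\dagger(X))$ is always a line graph nearest to $X$ in the distance $d$.
\end{definition}

The first condition is the identity $LL^\dagger L=L$ satisfied by generalised inverses. The maps studied in \citep{kko} are the minimum-edit ones. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $V$ there is a family of maps $\Ld$ from graphs on $V$ to roots, indexed by a random seed $\omega$, such that the statements below hold with $P_\omega(X)=L(\Ld(X))$.
\begin{enumerate}[label=(\alph*)]
\item For every $\omega$, the map $\Ld$ is a pseudo-inverse.
\item For every $\omega$ and all graphs $X,Y$,
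\[
\rho\big(\Ld(X),\Ld(Y)\big)\le C\,d(X,Y).
\]
\item For all graphs $X,Y$,
\[
\E\, d\big(P_\omega(X),P_\omega(Y)\big)\le C\,d(X,Y).
\]
\item The root $\Ld(X)$ and the number $d(X,P_\omega(X))$ can be maintained in expected time $O(\log m)$ for each flip, for any sequence of flips that is independent of $\omega$. Initialisation on the edgeless graph takes expected time $O(m)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Each vertex finds its large stars by consulting a bounded number of neighbours, which we call probes. The probes of $x$ are its successors in random cyclic orders. In a line graph this guarantees that no vertex is consulted more than a bounded number of times. We may therefore refuse all further requests without harming (a), and then a flip of $uv$ is seen by boundedly many vertices.

Next, each proposed star receives a name that depends only on the set proposed, and the number of vertices using a name is capped. In every conflict, larger sets have priority. A change to a set of size $s$ then triggers only changes of cost $O(s)$, and a flip causes such a change with probability $O(1/s)$. The edges left over are restricted to a graph of maximum degree four, where Theorems \ref{thm:whitney} and \ref{thm:beineke} allow a local repair. The construction is in Section \ref{sec:construction} and the proof in Appendix \ref{app:main}.
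\end{proof}

Fixing any seed gives a deterministic pseudo-inverse that satisfies (b). In particular, (b) holds even if the flips are chosen by an adversary who knows the seed.

\subsection{Spectral radius bounds and other consequences}

\begin{corollary}\label{cor:main}
The maps of Theorem \ref{thm:main} have the following properties.
\begin{enumerate}
\item Let $G=\Ld(X)$, $G'=\Ld(Y)$ and $k=d(X,Y)$. For every seed,
$\big|\lVert G\rVert-\lVert G'\rVert\big|\le 2\sqrt{Ck}$, and the numbers of points of $G$ and $G'$ differ by at most $2Ck$.
\item Every $\kappa$-Lipschitz function from the line graphs on $V$ to a normed space has a $C\kappa$-Lipschitz extension to all graphs on $V$. The extension depends linearly on the function.
\item If $H$ is a line graph nearest to $X$, then $\E\,d(X,P_\omega(X))\le (C+1)\,d(X,H)$.
\item The data structure in (d) decides after each flip, without error, whether $X$ is a line graph.
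\end{enumerate}
\end{corollary}
\begin{proof}
Index $A(G)-A(G')$ by the points of both roots. It has at most $4\rho(G,G')$ nonzero entries, each equal to $\pm1$. Its Frobenius norm bounds its operator norm, which bounds the difference of the spectral radii. A point that belongs only to $G$ lies on a relocated edge of $G$, and likewise for $G'$. This proves the first statement.

The next two statements follow as for smooth projections \citep{blocki}. Extend $f$ by $X\mapsto \E f(P_\omega(X))$ and apply (a) and (c). Since $P_\omega(H)=H$, we also have $d(X,P_\omega(X))\le d(X,H)+d(P_\omega(H),P_\omega(X))$. Finally, $X$ is a line graph exactly when $d(X,P_\omega(X))=0$.
\end{proof}

The first statement controls the two quantities considered in \citep{kko}, the spectral radius and the estimated number of ancestors, at every input and for any number of flips. The third statement and (d) give a fully dynamic constant-factor approximation for line graph editing.

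\subsection{Sensitivity of other pseudo-inverses}

Staying close to the input does not imply stability. Exact minimisation rules it out.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For all large $m$ divisible by $20$ there are graphs $X,Y$ with $d(X,Y)\le2$ and the following property. If $G$ and $G'$ are any roots of any line graphs nearest to $X$ and $Y$ respectively, then
\[
\rho(G,G')=\Omega(m),\qquad d(L(G),L(G'))=\Omega(m^2),\qquad \lVert G\rVert-\lVert G'\rVert=\Omega(\sqrt m).
\]
\item For $m\ge4$ and every deterministic pseudo-inverse $L^\dagger$, there are graphs $X,Y$ with $d(X,Y)=1$ and $d\big(L(L^\dagger(X)),L(L^\dagger(Y))\big)\ge m-3$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
We delete edges from $K_m$ until it just ceases to be the nearest line graph. The deletions are spread out, so that detaching only a few vertices never pays. The next optimum must then detach linearly many. For (ii), every other line graph is far from $K_m$. See Appendix \ref{app:lower}.
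\end{proof}

The three orders in (i) are the largest possible for roots with $m$ edges. The order in (ii) is attained by every fixed seed, since a relocation changes at most $m-1$ pairs.

\subsection{Roots of other ranks}

\begin{theorem}\label{thm:hyper}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $r\ge1$ there are maps $\Ld$ from graphs to roots of rank $r$ that satisfy (b), (c) and (d) of Theorem \ref{thm:main}, with constants depending only on $r$. If every star of a root $G$ of rank $r$ is large or a singleton, then for every seed $\Ld(L(G))$ equals $G$ up to the names of its points.
\item For infinitely many $m$ there are line graphs $H,H'$ of roots of rank $3$, with $d(H,H')\le6$, such that $\rho(G,G')\ge m/3-6$ for all roots $G$ of $H$ and $G'$ of $H'$ of rank $3$.
\end{enumerate}
\end{theorem}

For $r=1$ the condition on stars is vacuous, so (i) covers correlation clustering. By (ii), the unrestricted form of Theorem \ref{thm:main} is false in rank three. The proof is in Appendix \ref{app:hyper}.

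\section{Computing the pseudo-inverse}\label{sec:construction}

The construction has three stages. We describe the first two for any rank $r$, and put $t=r(q-2)+1$. For graphs, $t=5$.

\subsection{Sketches and queues}

Let $\tau_0=1$ and $\tau_{i+1}=2\tau_i+\varepsilon_i$, where the $\varepsilon_i$ are independent fair bits. Thus $\tau_i$ is uniform on the integers in $[2^i,2^{i+1})$. For $1\le s\le m$, let $\rd{s}$ be the least $\tau_i$ that is at least $s$, and put $\rd0=0$. We call this a \emph{random rounding}. It satisfies $s\le\rd s<2s$ for $s\ge1$.

\begin{definition}\textbf{(Sketch)}
Take a random rounding and $\ell$ uniformly random linear orders $\pi_1,\dots,\pi_\ell$ of a ground set, all independent. The $\ell$-sketch of a subset $U$ is
\[
\big(\rd{|U|};\,p_1,\dots,p_{\min(\ell,|U|)}\big),
\]
where $p_i$ is the first element of $U\setminus\{p_1,\dots,p_{i-1}\}$ in $\pi_i$.
\end{definition}

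\begin{definition}\textbf{(Queue)}
A request consists of a sender in $V$, a queue and a positive weight. A queue of capacity $b$ sorts its requests by decreasing weight, breaking ties by the order of the senders in $V$. It accepts the first $b$ and rejects the others.
\end{definition}

Sketches are a variant of Broder's min-hashing \citep{broder}. Queues are a weighted form of the truncation rule in \citep{blocki}.

\subsection{Stage 1: finding the large stars}

Let $X$ be the input and put $U_0(x)=N_X(x)$. For $j=1,\dots,r$, draw a fresh random rounding and $t$ fresh random orders of $V$. All vertices $x$ then perform the following steps.

\begin{enumerate}
\item Compute the $t$-sketch $(w(x);p_1(x),p_2(x),\dots)$ of $U_{j-1}(x)$, reading each order \emph{cyclically, starting just after $x$}. The vertices $p_i(x)$ are the \emph{probes} of $x$.
\item For each probe $p_i(x)$, send a request of weight $w(x)$ to the queue $(j,i,p_i(x))$. Each of these queues has capacity $rt$.
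\item Suppose that all requests of $x$ in this round are accepted, and that some $q-1$ of its probes form a clique of $X$. Let $Q$ be the first such clique, in lexicographic order of the probe indices, and set
\[
S_j(x)=\{x\}\cup\Big(U_{j-1}(x)\cap\bigcap_{p\in Q}N_X[p]\Big).
\]
Otherwise set $S_j(x)=\emptyset$.
\item Set $U_j(x)=U_{j-1}(x)\setminus S_j(x)$.
\end{enumerate}

A nonempty set $S_j(x)$ is a star proposed by $x$. It contains $Q\cup\{x\}$, so it has at least two members. On a noisy input, the proposals of different vertices need not agree.

\subsection{Stage 2: turning proposals into points}

Draw a fresh random rounding and two fresh random orders of $V$. These are shared by all $x$ and $j$, and are read from the beginning. The \emph{label} of a nonempty set $S_j(x)$ is its $2$-sketch $\alpha$. The \emph{weight} $w(\alpha)$ is the first entry of the sketch. Labels are ordered lexicographically, so first by weight.

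\begin{enumerate}
\item Each $x$ sends one request of weight $w(\alpha)$ to the queue $\alpha$, for each distinct label $\alpha$ of its proposals. This queue has capacity $w(\alpha)$. Let $I_0$ be the set of pairs $(x,\alpha)$ whose request is accepted.
\item Whenever $(x,\alpha),(x,\beta)\in I_0$ and $\alpha<\beta$, the vertex $x$ sends a request of weight $w(\alpha)$ to the queue $(\alpha,\beta)$, which has capacity one. If this request is rejected, $(x,\alpha)$ is discarded. Let $I$ be the set of pairs of $I_0$ that are not discarded.
\end{enumerate}

We say that $x$ \emph{holds} $\alpha$ if $(x,\alpha)\in I$, and write $V_\alpha$ for the set of holders. Each vertex holds at most $r$ labels, and the capacities ensure that
\begin{equation}\label{eq:labels}
|V_\alpha|\le w(\alpha),\qquad |V_\alpha\cap V_\beta|\le1\quad(\alpha\ne\beta).
\end{equation}
Let $J$ be the graph that joins two vertices when they hold a common label.

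\subsection{Stage 3: adding the small stars}

Now let $r=2$. Define a graph $T$ on $V$ by joining $x$ and $y$ when
\[
y\in U_2(x),\qquad x\in U_2(y),\qquad |U_2(x)|\le4,\qquad |U_2(y)|\le 4,\qquad xy\notin E(J).
\]
Its maximum degree is at most four. Let $c(x)$ be two minus the number of labels held by $x$.

\begin{definition}\textbf{(Feasible set)}
A valid partition for $W\subseteq V$ is a family of cliques of $T[W]$, each with at least two vertices, that covers each edge of $T[W]$ exactly once and each vertex $x$ at most $c(x)$ times. The set $W$ is feasible if it has a valid partition.
\end{definition}

Let $Z$ be the union of all inclusion-minimal infeasible sets, and let $T^*=T[V\setminus Z]$. Every subset of $V\setminus Z$ is feasible, since it contains no minimal infeasible set. For each component of $T^*$, choose the lexicographically first valid partition.

We now define $G=\Ld(X)$, where $\omega$ consists of all the random choices above. The points of $G(x)$ are the labels held by $x$ and the chosen cliques that contain $x$. If there are fewer than two, we add the private point $(x,1)$, and then $(x,2)$ if needed. Two vertices cannot share two labels, by \eqref{eq:labels}. They cannot share two cliques, since the cliques are edge-disjoint. They cannot share a label and a clique, since $T$ and $J$ are edge-disjoint. Hence $G$ is a root, and
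\begin{equation}\label{eq:output}
E(P_\omega(X))=E(J)\cup E(T^*).
\end{equation}

\section{Conclusion}

The line graph operation has a pseudo-inverse that is Lipschitz on the space of all graphs and can be updated in logarithmic expected time. Exact minimisation has to be given up to obtain it, and randomness is needed for stability of the repaired line graph but not for stability of the root. The constant in our proof is large, and we have neither optimised it nor tested the method on data. We leave open the best constant, and whether logarithmic update time can be achieved deterministically.

\begin{thebibliography}{99}\small
\bibitem{adenali} I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke and J. Ullman (2026). Node differential privacy via node-stable graph projections. arXiv:2611.33672.
\bibitem{acn} N. Ailon, M. Charikar and A. Newman (2008). Aggregating inconsistent information: ranking and clustering. \emph{J. ACM} 55(5).
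\bibitem{barth} D. Barth, D. Watel and M.-A. Weisser (2025). Correcting a graph into a linegraph minimizing Hamming distance edition is NP-complete and FPT by treewidth. \emph{J. Graph Algorithms Appl.} 29(1), 63--90.
\bibitem{behnezhad} S. Behnezhad, M. Derakhshan, M. Hajiaghayi, C. Stein and M. Sudan (2019). Fully dynamic maximal independent set with polylogarithmic update time. \emph{FOCS}.
\bibitem{beineke} L. W. Beineke (1970). Characterizations of derived graphs. \emph{J. Combin. Theory} 9, 129--135.
\bibitem{blocki} J. Blocki, A. Blum, A. Datta and O. Sheffet (2013). Differentially private data analysis of social networks via restricted sensitivity. \emph{ITCS}. arXiv:1208.4586.
\bibitem{broder} A. Z. Broder (1997). On the resemblance and containment of documents. \emph{Compression and Complexity of Sequences}.
\bibitem{chk} K. Censor-Hillel, E. Haramaty and Z. Karnin (2016). Optimal dynamic distributed MIS. \emph{PODC}.
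\bibitem{degiorgi} D. G. Degiorgi and K. Simon (1995). A dynamic algorithm for line graph recognition. \emph{WG}, LNCS 1017, 37--48.
\bibitem{ehounou} W. Ehounou, D. Barth, A. de Moissac, D. Watel and M.-A. Weisser (2020). Minimizing the Hamming distance between a graph and a line-graph to discover the topology of an electrical network. \emph{J. Graph Algorithms Appl.} 24(3), 133--153.
\bibitem{eiben} E. Eiben and W. Lochet (2020). A polynomial kernel for line graph deletion. \emph{ESA}. arXiv:2006.15584.
\bibitem{fleming} N. Fleming and Y. Yoshida (2024). Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744.
\bibitem{harary} F. Harary (1969). \emph{Graph Theory}. Addison-Wesley.
\bibitem{kko} S. Kandanaarachchi, P. Kilby and C. S. Ong (2025). A pseudo-inverse of a line graph. arXiv:2508.09412.
\bibitem{kumabe} S. Kumabe and Y. Yoshida (2023). Lipschitz continuous algorithms for graph problems. \emph{FOCS}. arXiv:2211.04674.
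\bibitem{labbe} M. Labb\'e, A. Mar\'in and M. Pelegr\'in (2021). Finding the root graph through minimum edge deletion. \emph{European J. Oper. Res.} 289(1).
\bibitem{leenaor} J. R. Lee and A. Naor (2005). Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.} 160, 59--95.
\bibitem{morgan} D. Morgan (2005). A dynamic implicit adjacency labelling scheme for line graphs. \emph{WADS}, LNCS 3608.
\bibitem{naik} R. N. Naik, S. B. Rao, S. S. Shrikhande and N. M. Singhi (1982). Intersection graphs of $k$-uniform linear hypergraphs. \emph{European J. Combin.} 3, 159--172.
\bibitem{varma} N. Varma and Y. Yoshida (2021). Average sensitivity of graph algorithms. \emph{SODA}.
\bibitem{whitney} H. Whitney (1932). Congruent graphs and the connectivity of graphs. \emph{Amer. J. Math.} 54, 150--168.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

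We prove one lemma for each of the two tools, analyse the stages in order, and then assemble the theorem. Implicit constants depend only on $r$.

For the stability statements, fix graphs $X$ and $X'$ that differ in one pair $uv$. We run the construction on both with the same seed, and mark the objects of the second run with primes. Call a random set of weighted items \emph{small} if it has $O(1)$ items for every seed and its expected total weight is $O(1)$. Call two random arrays of sets $(U(x))_{x\in V}$ and $(U'(x))_{x\in V}$ \emph{close} if they differ at $O(1)$ vertices for every seed and $\E\sum_x|U(x)\sd U'(x)|=O(1)$.

\subsection{Sketches and queues}

\begin{lemma}\label{lem:sketch}
For fixed sets $U$ and $U'$, sketched with the same randomness,
\[
(|U|+|U'|)\,\Pr[\text{the $\ell$-sketches of $U$ and $U'$ differ}]\le(4\ell+8)\,|U\sd U'|.
\]
\end{lemma}
\begin{proof}
Let $N=|U\cup U'|$ and $k=|U\sd U'|$. We may assume $k\ge1$, and it suffices to bound the probability by $(2\ell+4)k/N$. This is trivial if $N\le2\ell$ or $k\ge N/2$. Otherwise both sets have more than $N/2>\ell$ elements.

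An integer $a\ge1$ is one of the $\tau_i$ with probability less than $2/a$. The rounded sizes differ only if one of at most $k$ specified integers, each larger than $N/2$, is some $\tau_i$. This has probability at most $4k/N$.

Now condition on $\pi_1,\dots,\pi_{i-1}$, and suppose that $p_1,\dots,p_{i-1}$ agree for the two sets. The next elements differ only if the first element of $(U\cup U')\setminus\{p_1,\dots,p_{i-1}\}$ in $\pi_i$ lies in $U\sd U'$. This has probability at most $k/(N-\ell)\le2k/N$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:queue}
Let $R$ and $R'$ be finite sets of requests to the same queues. Let $F$ consist of the requests in $R\cap R'$ that receive different verdicts under $R$ and $R'$. Then the cardinality and total weight of $F$ are at most those of $R\sd R'$.
\end{lemma}
\begin{proof}
Pass from $R$ to $R'$ by deleting or inserting the requests of $R\sd R'$ one at a time. Each step changes the verdict on at most one other request. That request stands behind the deleted or inserted one in its queue, so its weight is no larger. Every member of $F$ is affected at some step.
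\end{proof}

\subsection{Stage 1}

\begin{lemma}\textbf{(Exact inputs)}\label{lem:exact1}
Let $X=L(G)$, where $G$ has rank $r$. For every seed and every $x$, the nonempty sets $S_j(x)$ are exactly the large stars containing $x$. The set $U_r(x)$ is the union of $S\setminus\{x\}$ over the other stars $S$ containing $x$.
\end{lemma}
\begin{proof}
The nonempty sets $S\setminus\{x\}$, for stars $S\ni x$, partition $N_X(x)$ into at most $r$ \emph{blocks}. Suppose inductively that $U_{j-1}(x)$ is a union of blocks for every $x$.

First, no request in round $j$ is rejected. Suppose $p_i(x)=y$, and let $S$ be the star containing $x$ and $y$. Then $S\setminus\{x\}\subseteq U_{j-1}(x)$. Every member of $S$ met strictly between $x$ and $y$, going forward in the cyclic order $\pi_i$, must be one of $p_1(x),\dots,p_{i-1}(x)$. So $x$ is among the $i$ members of $S$ that immediately precede $y$. Since $y$ lies in $r$ stars, the queue $(j,i,y)$ receives at most $ri\le rt$ requests.

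Suppose $U_{j-1}(x)$ contains the block of a large star. If $|U_{j-1}(x)|<t$, every member of this block is a probe. Otherwise there are $t>r(q-2)$ probes, and $q-1$ of them lie in one block. In both cases a clique $Q$ exists.

Conversely, suppose a clique $Q$ is chosen. By Lemma \ref{lem:clique}, $Q\cup\{x\}$ lies in a star $S$, which is large. Its block meets $U_{j-1}(x)$ and so is contained in it. No vertex outside $S$ is adjacent to all $q>r$ members of $Q\cup\{x\}$. Hence $S_j(x)=S$.

Thus round $j$ removes the block of one large star if any remains, and otherwise removes nothing. This continues the induction, and after $r$ rounds no such block remains.
\end{proof}

In round $j$, call a vertex $x$ \emph{disturbed} if it falls into one of the following cases.
\begin{enumerate}[label=Case \Roman*:,leftmargin=*]
\item Its sketches in the two runs differ.
\item Its sketches agree, but one of its requests receives different verdicts.
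\item Its sketches agree, all its requests are accepted in both runs, and both $u$ and $v$ are among its probes.
\end{enumerate}
Give $x$ the weight $M(x)=|U_{j-1}(x)|+|U'_{j-1}(x)|$.

\begin{lemma}\textbf{(Arbitrary inputs)}\label{lem:stable1}
In every round $j$, the set of disturbed vertices is small, the arrays $S_j,S'_j$ are close, and the arrays $U_j,U'_j$ are close.
\end{lemma}
\begin{proof}
The arrays $U_0,U_0'$ are close. Assume the same for $U=U_{j-1}$ and $U'=U'_{j-1}$. Condition on the earlier rounds, and put $k=\sum_x|U(x)\sd U'(x)|$. We show that there are $O(1)$ disturbed vertices, of conditional expected total weight $O(k+1)$.

\emph{Case I.} Such a vertex has $U(x)\ne U'(x)$, so there are $O(1)$ of them. For fixed $x$, the orders read cyclically after $x$ are independent uniform orders of $V\setminus\{x\}$. By Lemma \ref{lem:sketch} the expected total weight is $O(k)$.

\emph{Case II.} A request made in only one run is sent by a Case I vertex $x$. There are at most $2t$ such requests for each $x$, each of weight at most $2M(x)$. By Lemma \ref{lem:queue}, $O(1)$ common requests receive different verdicts, and their expected total weight is $O(k)$. A Case II vertex $y$ sends one of these, of weight $w(y)$, and $M(y)\le2w(y)$.

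\emph{Case III.} Such a vertex has an accepted request in a queue $(j,i,u)$, so there are at most $rt^2$ of them. To bound their weight, fix indices $i<h\le t$ and consider those with $p_i(x)=u$ and $p_h(x)=v$. Condition further on the rounding and on $\pi_1,\dots,\pi_{h-1}$. This determines the at most $rt$ vertices accepted by the queue $(j,i,u)$ in the first run. Let $x$ be one of them, with $|U(x)|\ge h$. Its probe $p_h(x)$ is still uniform on a set of size
\[
|U(x)|-h+1\ge |U(x)|/t,
\]
so it equals $v$ with probability at most $t/|U(x)|$. If the two sketches of $x$ agree, then $M(x)\le3|U(x)|$. Hence $x$ contributes at most $3t$ in expectation. Summing over $x$, $i$ and $h$, and then exchanging $u$ and $v$, gives at most $3rt^4$.

Since $\E k=O(1)$, the set of disturbed vertices is small. For a disturbed vertex, both $S_j(x)\sd S'_j(x)$ and $U_j(x)\sd U'_j(x)$ have at most $M(x)+1$ elements.

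Now let $x$ be undisturbed. It has the same probes and verdicts in both runs. If all its requests are accepted, then $X$ and $X'$ induce the same graph on its probes. So either $S_j(x)=S'_j(x)=\emptyset$, or both runs choose the same clique $Q$. An element $z\in U(x)\cap U'(x)$ is therefore treated differently only if $\{z,p\}=\{u,v\}$ for some $p\in Q$. This requires an accepted request of $x$ in a queue $(j,i,u)$ or $(j,i,v)$, and at most $2rt^2$ vertices have one. For these vertices both symmetric differences lie in $(U(x)\sd U'(x))\cup\{u,v\}$. For all other undisturbed vertices they lie in $U(x)\sd U'(x)$. Summing over $x$ proves both closeness statements.
\end{proof}

\subsection{Stage 2}

\begin{lemma}\textbf{(Exact inputs)}\label{lem:exact2}
Let $X=L(G)$, where $G$ has rank $r$. For every seed, the nonempty sets $V_\alpha$ are exactly the large stars of $G$, each occurring once.
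\end{lemma}
\begin{proof}
By Lemma \ref{lem:exact1}, each large star is proposed by exactly its members, and nothing else is proposed. The label of a star lists two of its members, so distinct large stars have distinct labels. The queue of the label of $S$ receives $|S|\le\rd{|S|}$ requests. Each queue $(\alpha,\beta)$ receives at most one request, by Lemma \ref{lem:clique}. Nothing is rejected.
\end{proof}

\begin{lemma}\textbf{(Arbitrary inputs)}\label{lem:stable2}
Give $(x,\alpha)$ the weight $w(\alpha)$. Then $I\sd I'$ is small, and $\E\,d(J,J')=O(1)$.
\end{lemma}
\begin{proof}
Suppose $x$ sends a request to $\alpha$ in only one run. Then for some $j$ the sets $S_j(x)$ and $S'_j(x)$ have different sketches, one of which is $\alpha$, and $w(\alpha)\le2(|S_j(x)|+|S'_j(x)|)$. The randomness of Stage 2 is independent of these sets. By Lemmas \ref{lem:sketch} and \ref{lem:stable1}, such requests form a small set. By Lemma \ref{lem:queue}, $I_0\sd I'_0$ is small.

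Suppose $x$ sends a request to $(\alpha,\beta)$ in only one run. Then $(x,\alpha)$ or $(x,\beta)$ lies in $I_0\sd I_0'$, and we charge the request to that pair. The request has weight $w(\alpha)\le w(\beta)$, and each pair is charged at most $r-1$ times. So these requests also form a small set. By Lemma \ref{lem:queue}, the symmetric difference of the two sets of requests rejected in step 2 is small.

A pair $(x,\alpha)\in I\sd I'$ that is not in $I_0\sd I'_0$ is discarded in exactly one run. Some request from $x$ to a queue $(\alpha,\beta)$ is then rejected in that run only. This request determines the pair and has the same weight. Hence $I\sd I'$ is small.

Finally, let $xy$ be an edge of $J$ but not of $J'$. Then $x,y\in V_\alpha$ for some $\alpha$, and one of them, say $x$, has $(x,\alpha)\in I\setminus I'$. By \eqref{eq:labels} this pair accounts for at most $w(\alpha)$ edges. By symmetry, $d(J,J')$ is at most the total weight of $I\sd I'$.
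\end{proof}

\subsection{Stage 3}

In this subsection $r=2$. Suppose the edges of a graph are partitioned into cliques, with each vertex in at most two of them. Taking the cliques as points, and adding private points where needed, gives a root of the graph. We use this observation twice.

\begin{lemma}\label{lem:six}
Every minimal infeasible set is connected in $T$ and has at most six vertices.
\end{lemma}
\begin{proof}
For $W\subseteq V$, form $T^+[W]$ from $T[W]$ by attaching $2-c(x)$ copies of $K_4$ at each $x\in W$. Each copy consists of $x$ and three new vertices. We say that $x$ owns itself and these new vertices.

We claim that $W$ is feasible if and only if $T^+[W]$ is a line graph. A valid partition together with the attached cliques gives a root. Conversely, take a root of $T^+[W]$. Each attached $K_4$ lies in a star by Lemma \ref{lem:clique}, and equals that star because it is a maximal clique. The remaining stars with at least two members partition the edges of $T[W]$, and each $x$ lies in at most $c(x)$ of them. This proves the claim.

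Let $W$ be minimal infeasible. By Theorem \ref{thm:beineke}, $T^+[W]$ has a connected induced subgraph on at most six vertices that is not a line graph. The set $W_0$ of owners of its vertices is connected in $T$ and has at most six elements. The same subgraph is induced in $T^+[W_0]$, so $W_0$ is infeasible. Hence $W=W_0$.
\end{proof}

\begin{lemma}\label{lem:local}
The chosen cliques containing $x$ are determined by the ball of radius $11$ around $x$ in $T$, together with the names of its vertices and their values of $c$.
\end{lemma}
\begin{proof}
First, a connected set $W$ with $|W|\ge7$ has at most one valid partition. Two valid partitions give two connected roots of $T[W]$. Each has at least seven edges, and therefore at least five points. By Theorem \ref{thm:whitney}, the identity map of $W$ is induced by an isomorphism of these roots. So they have the same stars, and the partitions coincide.

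By Lemma \ref{lem:six}, membership of a vertex in $Z$ is determined by the ball of radius five around it. If $x\in Z$, no chosen clique contains $x$. Otherwise the given data determine the ball $W$ of radius six around $x$ in $T^*$.

If $|W|\le6$, then $W$ is the whole component of $x$, and its first valid partition is determined. If $|W|\ge7$, intersect the chosen cliques with $W$ and omit intersections with fewer than two vertices. The result is a valid partition for $W$, so it is the unique one. The chosen cliques containing $x$ lie inside $W$, and can be read from this partition.
\end{proof}

\begin{lemma}\label{lem:stable3}
For every seed, $\rho(\Ld(X),\Ld(X'))=O(1)$, and the graphs $T^*$ of the two runs differ in $O(1)$ edges.
\end{lemma}
\begin{proof}
Let $D$ be the set of vertices $x$ that hold different labels in the two runs or have $U_2(x)\ne U_2'(x)$. By Lemmas \ref{lem:stable1} and \ref{lem:stable2}, $|D|=O(1)$. The graphs $T$ and $T'$ agree on $V\setminus D$, and so do the functions $c$ and $c'$.

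The graph $T\cup T'$ has maximum degree at most eight, so $O(1)$ vertices lie within distance $11$ of $D$ in it. By Lemma \ref{lem:local}, every other vertex lies in the same chosen cliques in both runs. It also holds the same labels. It therefore has the same two points and the same incident edges of $T^*$. Since $T^*$ has maximum degree at most four, both statements follow.
\end{proof}

\subsection{Maintaining the construction}

We work on a word RAM with words of $O(\log m)$ bits.

\begin{lemma}\label{lem:dynamic}
The objects of Section \ref{sec:construction} and the number $d(X,P_\omega(X))$ can be updated from $X$ to $X'$ in expected time $O(\log m)$.
\end{lemma}
\begin{proof}
Store the sets $U_j(x)$, $S_j(x)$ and $V_\alpha$ and the queues in balanced search trees with subtree sizes, using one tree for each order in which a set is searched. Keep the nonempty queues and sets $V_\alpha$ in a search tree indexed by their names. Also store the sketches, the cliques $Q$, the graph $T$ and the output. An adjacency test or the computation of a sketch takes time $O(\log m)$. So does inserting or deleting a request and finding the one other request, if any, whose verdict changes.

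Process the rounds of Stage 1 in order. At the start of round $j$, the trees for $U_{j-1}$ have been updated and we have a list of the changes. Recompute the sketches of the $O(1)$ vertices concerned and update their requests. This identifies the vertices in Cases I and II. Read the $O(1)$ accepted requests in the queues $(j,i,u)$ and $(j,i,v)$. This identifies the vertices in Case III.

For each disturbed $x$, rebuild $S_j(x)$ and $U_j(x)$ and list their changes, in time $O(M(x)\log m)$. For undisturbed $x$, the proof of Lemma \ref{lem:stable1} shows which elements need attention. They are the changed elements of $U_{j-1}(x)$, together with $u$ and $v$ if $x$ sent one of the requests just read. Each takes time $O(\log m)$. By Lemma \ref{lem:stable1} the expected total is $O(\log m)$.

Stage 2 now needs $O(1)$ sketch and queue operations, by the proof of Lemma \ref{lem:stable2}. To list the changed edges of $J$, scan $V_\alpha\cup V'_\alpha$ for each $(x,\alpha)\in I\sd I'$ and compare old and new labels. This takes time $O(w(\alpha)\log m)$ for each pair, and so expected time $O(\log m)$ in total.

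In Stage 3, update the edges of $T$ at the set $D$ of Lemma \ref{lem:stable3}. Then recompute the points of the $O(1)$ vertices within distance $11$ of $D$ in $T\cup T'$. By Lemma \ref{lem:local}, each needs an exhaustive search on a graph of bounded size. We now know every pair that changed in $X$ or in $P_\omega(X)$, and we update $d(X,P_\omega(X))$ by inspecting those pairs.
\end{proof}

\subsection{Assembling the proof of Theorem \ref{thm:main}}

\begin{proof}
Let $X=L(G)$. By Lemma \ref{lem:exact2}, the edges of $J$ are the pairs in large stars. Every other star has at most three members, so Lemma \ref{lem:exact1} gives $|U_2(x)|\le4$ for all $x$ and $E(T)=E(X)\setminus E(J)$. The stars with two or three members form a valid partition for $V$. By restriction every subset is feasible, so $Z=\emptyset$ and $T^*=T$. Equation \eqref{eq:output} gives (a).

For graphs that differ in one pair, (b) is Lemma \ref{lem:stable3}, and (c) follows from \eqref{eq:output} and Lemmas \ref{lem:stable2} and \ref{lem:stable3}. For general $X$ and $Y$, fix a sequence of $d(X,Y)$ flips between them, use the same seed throughout, and apply the triangle inequality.

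The sets and queues maintained in Lemma \ref{lem:dynamic} depend only on the current graph and the seed. Its bound therefore applies to each flip in any sequence that is independent of the seed. The seed consists of $O(1)$ random permutations and $O(\log m)$ bits. On the edgeless graph all sets and queues are empty, and each vertex has two private points. This proves (d).
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $\overline H$ for the set of non-adjacent pairs of $H$. Suppose $H$ has a root whose largest star has $s$ members. Each vertex outside this star has at most two neighbours in it, and every vertex has degree at most $2s-2$. Therefore
\begin{equation}\label{eq:nonedges}
|\overline H|\ge(m-s)(s-2)\qquad\text{and}\qquad|\overline H|\ge \tfrac12m(m-2s+1).
\end{equation}

\begin{proof}[Proof of (i)]
Let $m=20n$. For a set $F$ of pairs, let $X_F$ be $K_m$ with the edges in $F$ deleted. The \emph{gain} of a line graph $H$ is
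\[
g_F(H)=d(X_F,K_m)-d(X_F,H)=2|F\cap\overline H|-|\overline H|.
\]
Split $V$ into parts of sizes $18n$ and $2n$. Let $F_0$ be the edge set of two vertex-disjoint copies of $K_{9n,n}$ between the parts. It has $18n^2$ edges and maximum degree $9n$. The disjoint union of the cliques on the two parts is a line graph with gain zero for $F_0$.

Choose an inclusion-minimal $F\subseteq F_0$ such that some line graph $H_0\neq K_m$ has $g_F(H_0)\ge0$. Then $F\ne\emptyset$. Obtain $F^-$ by removing one pair from $F$. Obtain $F^+$ by adding one pair of $\overline{H_0}\setminus F$ if there is one, and otherwise put $F^+=F$. In either case $g_{F^+}(H_0)>0$. Let $X=X_{F^-}$ and $Y=X_{F^+}$, so that $d(X,Y)\le2$.

By minimality, $K_m$ is the only line graph nearest to $X$. By Lemma \ref{lem:clique} its root $G$ is $K_{1,m}$, and $\lVert G\rVert=\sqrt{20n}$.

Let $H=L(G')$ be any line graph nearest to $Y$. Its gain for $F^+$ is positive, so $H\ne K_m$. Let $s$ be the size of a largest star of $G'$, and put $k=m-s\ge1$. Every pair in $\overline H$ contains one of the $k$ vertices outside this star. Hence
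\[
|\overline H|\le2|F^+\cap\overline H|\le\min\{2k(9n+1),\ 36n^2+2\}.
\]
The first bound and \eqref{eq:nonedges} give $s\le18n+4$. If $s\le8n$, then \eqref{eq:nonedges} gives $|\overline H|\ge40n^2$. If $8n\le s\le17n$, then by concavity it gives
\[
|\overline H|\ge\min\{12n(8n-2),\,3n(17n-2)\}\ge45n^2.
\]
Both contradict the second bound. Thus
\[
17n<s\le18n+4,\qquad 2n-4\le k<3n.
\]
The vertices $x$ with $G(x)=G'(x)$ lie in one star of $G'$, so $\rho(G,G')\ge k=\Omega(m)$. Also $d(K_m,H)\ge k(s-2)=\Omega(m^2)$.

It remains to bound $\lambda=\lVert G'\rVert$. Delete the centre of the largest star from $G'$. Let $B$ be the adjacency matrix of the remaining graph, which has $k$ edges, and let $e$ be the indicator vector of the $s$ neighbours of the centre. We have $\lambda\ge\sqrt s>\sqrt{17n}$ and $\lVert B\rVert\le\sqrt{2k}<0.6\lambda$. Write an eigenvector for $\lambda$ as $(y_0,y)$, with $y_0$ the entry at the centre. Then $\lambda y_0=e^{\top}y$ and $(\lambda-B)y=y_0e$. Since $\lambda-B$ is invertible, $y_0\neq0$, and
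\[
\lambda=e^{\top}(\lambda-B)^{-1}e
=\frac{s}{\lambda}+\frac{e^{\top}Be}{\lambda^2}+\frac{(Be)^{\top}(\lambda-B)^{-1}(Be)}{\lambda^2}.
\]
Here $e^{\top}Be\le2k$. The quantity $\lVert Be\rVert^2$ is at most the sum of the squared degrees in the remaining graph. This sum is at most $k(k+1)$, since the degrees of the ends of each edge add up to at most $k+1$. Consequently, for large $n$,
\[
\lambda^2\le s+\frac{2k}{\lambda}+\frac{k(k+1)}{0.4\lambda^2}\le18n+O(\sqrt n)+\frac{9n^2}{6.8n}\le19.5n .
\]
This gives $\lVert G\rVert-\lVert G'\rVert=\Omega(\sqrt m)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Every line graph $H\ne K_m$ has $|\overline H|\ge m-3$. This follows from the first bound in \eqref{eq:nonedges} when $3\le s\le m-1$, and from the second when $s\le2$. Delete the edges of $K_m$ one at a time. The map $L\circ L^\dagger$ fixes both $K_m$ and the edgeless graph, so at some step its value changes from $K_m$ to another line graph.
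\end{proof}

\section{Proof of Theorem \ref{thm:hyper}}\label{app:hyper}

\begin{proof}[Proof of (i)]
Run Stages 1 and 2. Assign to $x$ the labels it holds, followed by as many of the private points $(x,1),\dots,(x,r)$ as are needed to reach $r$ points. By \eqref{eq:labels} this is a root of rank $r$, and its line graph is $J$. Statements (b) and (c) follow from Lemma \ref{lem:stable2} and the triangle inequality. Statement (d) follows from Lemma \ref{lem:dynamic} with Stage 3 omitted. If every star of $G$ is large or a singleton, Lemma \ref{lem:exact2} matches the labels in use with the points of $G$ that have large stars. All remaining points are private in both roots.
\end{proof}

\begin{proof}[Proof of (ii)]
Take the triangular lattice on $\mathbb Z_n^2$ for large $n$, so that $m=n^2$. Two vertices are adjacent when their difference is $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. Every neighbourhood induces a $6$-cycle. The triangles fall into two classes, up and down, with $m$ triangles each. Each class partitions the edges and covers every vertex three times.

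Obtain $H$ by deleting the edges of one up triangle $\Delta$. Obtain $H'$ by deleting instead the edges of one down triangle $\Delta'$. Then $d(H,H')\le6$. The remaining up triangles, with private points for the vertices of $\Delta$, give a root of $H$ of rank three. The down triangles do the same for $H'$.

Let $G$ be any root of $H$ of rank three. A vertex outside $\Delta$ has degree six and lies in no $K_4$. Its three stars are therefore edge-disjoint triangles, and these are all up or all down. Adjacent vertices outside $\Delta$ share a star, so they make the same choice. These vertices induce a connected graph. The third vertex of a down triangle that shares an edge with $\Delta$ cannot choose down. Hence every vertex outside $\Delta$ chooses up. Likewise, in any root $G'$ of $H'$ of rank three, every vertex outside $\Delta'$ chooses down.

At least $m-18$ up triangles avoid $\Delta\cup\Delta'$. The vertices of each have a common point in $G$ but not in $G'$, so one of them is relocated. Each vertex lies in three up triangles, which gives $\rho(G,G')\ge(m-18)/3$.
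\end{proof}

\end{document}
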